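# A Sharp Threshold for Peak Sensitivity in Optimization-Based Iterative Learning Control with a Derivative Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**—Optimization-based iterative learning control (OB-ILC) enforces constraints by projecting each learning update, and its robustness is usually certified in a weighted Euclidean norm. Such a certificate allows a disturbance to be magnified by a factor of order $\sqrt n$ at one sample of a trial of length $n$. This paper asks when the magnification stays bounded. We consider stable single-input single-output time-invariant processes, two-sided limits on the $p$th difference of one signal, and a forward-backward policy that is a weighted Euclidean contraction uniformly in $n$. For an invertible model with nonzero DC gain, we prove that the incremental peak-to-peak gain from disturbance to input is bounded in $n$ if and only if $|a|\Lambda_p<1$. Here $a$ is the error propagation factor at zero frequency, and $\Lambda_p$ is the max-norm joint spectral radius of the orthogonal projectors onto splines of order $p$. We show that $\Lambda_1=1$, $\Lambda_2=3$ and $2p-1\le\Lambda_p<\infty$. In this setting the gain is therefore always bounded under a velocity limit, and is bounded under an acceleration limit exactly when $|a|<1/3$.

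**Index Terms**—Iterative learning control, Robust control, Optimization algorithms, Splines

## I. Introduction

Iterative learning control (ILC) uses the errors recorded in one execution of a task to correct the input for the next [2]. It is common in precision motion, where commands must respect limits on velocity, acceleration or jerk. Tolerances in this setting apply at every sample, and a trial may contain thousands of samples.

Optimization-based ILC (OB-ILC) handles limits by solving a constrained problem between trials [3]. Liao-McPherson, Balta, Rupenyan and Lygeros [1] propose a model-preconditioned forward-backward policy and study its input-to-state stability (ISS) under noise and model mismatch. A regret analysis of a related policy appears in [4]. These estimates use weighted Euclidean norms, although the disturbances in the example of [1] are bounded sample by sample. Converting such an estimate into a bound on the largest sample costs a factor $\sqrt n$.

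Several results control peaks in other settings. For unconstrained ILC, conditions on the impulse response suffice [5]. For constrained programs, exponential decay of sensitivity [6] gives horizon-independent bounds under a uniform constraint qualification, which derivative limits violate on long active arcs. Closest to our work, Lebair and Shen [7] combine active sets with Shadrin's theorem on spline projectors [8] to prove a uniform max-norm Lipschitz bound for a derivative-constrained spline fit. That result concerns one projection. ILC composes arbitrarily many, with changing active sets and with model mismatch acting in between. To our knowledge, it has not been determined when the peak gain of this loop is bounded independently of the trial length.

We answer this question for stable scalar time-invariant processes with limits on one derivative, under a uniformly contracting policy (Assumptions 1–3). We make three contributions:

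1. We prove incremental ISS in the peak norm, uniformly in $n$, when $|a|\Lambda_p<1$. The plant and model enter this condition only through their DC gains.
2. We prove that the condition is necessary for a bounded incremental gain, and evaluate $\Lambda_p$ for velocity and acceleration limits.
3. We show by example that peaks can grow without noise, and that two different kinds of limits can produce the full factor $\sqrt n$.

Our commutator estimates adapt ideas of Barnes [11] and Jaffard [12]. Geometric knot sequences were used to study a single projector in [13] and [8].

*Notation:* We write $u_k(t)$ for sample $t$ of trial $k$, $\nabla u(t)=u(t)-u(t-1)$, and $\mathbf 1$ for the vector of ones. The variation norm is
$$V(\phi)=|\phi(1)|+\sum_{t=2}^n|\nabla\phi(t)|+|\phi(n)|,$$
so $2\|\phi\|_\infty\le V(\phi)\le2\|\phi\|_1$. We set $\|u\|_W^2=u^TWu$. Matrix norms are induced, and $\|\cdot\|_{V\to1}$ is the norm from $V$ to $\ell^1$. A vector $\chi$ also acts by pointwise multiplication, and $[\chi,U]=\chi U-U\chi$. Positive constants $c,C,D$ may change between lines. They never depend on $n$, the limits, the active sets or the number of trials.

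## II. Problem Setting

We study the repetitive process
$$y=Gu+w+d,\qquad u,y\in\mathbb R^n,$$
where $w$ is the same in every trial and $d$ varies. The controller has a model $M$ of $G$ and a reference $r$.

Call a family of $n\times n$ lower triangular Toeplitz matrices *stable* if it is generated by one exponentially decaying impulse response. The sum of that response is its DC gain, marked by a hat.

**Assumption 1.** $G$ and $M$ are stable, $M$ is invertible, and $\hat M\ne0$.

The model need not be minimum phase. We fix an order $p\ge1$, take $n>p$, and limit the $p$th difference of one signal.

**Assumption 2.** The admissible inputs are
$$\mathcal X=\{u\mid \underline z(t)\le\nabla^p(Zu)(t)\le\bar z(t),\ p<t\le n\},$$
where $\underline z(t)<\bar z(t)$ are finite and both $Z$ and $Z^{-1}$ are stable.

The orders $p=1,2,3$ correspond to velocity, acceleration and jerk. Taking $Z=I$ limits the input, and $Z=M$ limits the output of a minimum-phase model. The robustly tightened output constraint of [1] keeps the latter form when the vertex plants are positive multiples of $M$ and the tightened set has an interior.

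## III. The ILC Policy and Its Peak Gain

With output weight $I$ and input weight $\nu I$, $\nu\ge0$, the policy of [1] is
$$u_{k+1}=\Pi^W_{\mathcal X}\big(u_k-\alpha W^{-1}(M^T(y_k-r)+\nu u_k)\big). \tag{1}$$
Here $\alpha>0$, $W=M^TM+\nu I$, and $\Pi_{\mathcal X}^W$ is the projection in the $W$-norm. Put $\tilde H=M^TG+\nu I$.

**Assumption 3.** There are $c>0$ and $\eta<1$ such that $W\succeq cI$ and $\|I-\alpha W^{-1}\tilde H\|_W\le\eta$ for all $n$.

This is the contraction property on which the analysis in [1] rests. It gives a unique disturbance-free fixed point $\bar u$.

The *incremental peak gain* $\Gamma_n$ is the smallest number such that any two runs of (1) with $u_0=u_0'$ satisfy
$$\sup_k\|u_k-u_k'\|_\infty\le\Gamma_n\sup_k\|d_k-d_k'\|_\infty .$$
Contraction gives $\Gamma_n\le C\sqrt n$. Two numbers will decide whether $\Gamma_n$ is bounded. The first is
$$a=1-\alpha\,\frac{\hat M\hat G+\nu}{\hat M^2+\nu},$$
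the factor by which the unconstrained policy multiplies errors of zero frequency.

The second depends only on $p$. A spline of order $p$ with simple knots is a piecewise polynomial of degree below $p$ and class $C^{p-2}$, with no continuity required when $p=1$. Let $\mathcal P$ range over the $L^2(0,1)$-orthogonal projectors onto such spaces with finitely many rational knots. Define
$$\Lambda_p=\lim_{m\to\infty}\sup\|\mathcal P_m\cdots\mathcal P_1\|_{L^\infty}^{1/m},\qquad \bar\Lambda_p=\sup\|\mathcal P\|_{L^\infty}.$$
The limit exists by submultiplicativity, and $\Lambda_p\le\bar\Lambda_p$. By self-adjointness, $L^\infty$ may be replaced by $L^1$ in both definitions.

Clearly $\bar\Lambda_1=1$. We use three published results: $\bar\Lambda_2\le3$ [10], $\bar\Lambda_p<\infty$ [8], and the following estimate [9, Lemma 2.1]. If $I_1,I_2,\dots$ are the consecutive knot intervals, the integral kernel of $\mathcal P$ satisfies
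$$|\mathcal K(x,y)|\le \frac{C\theta^{|i-j|}}{|\mathrm{co}(I_i\cup I_j)|},\qquad x\in I_i,\ y\in I_j. \tag{2}$$
This holds on any underlying interval, with $C$ and $\theta\in(0,1)$ depending only on $p$.

## IV. Analysis

Assumptions 1–3 are in force throughout this section. We first put (1) in a normal form.

Call a family of $n\times n$ matrices $F$ a *filter* with DC gain $\hat F$ if $|F(t,s)|\le Ce^{-c|t-s|}$ and
$$\|F\mathbf 1-\hat F\mathbf 1\|_1+\|F^T\mathbf 1-\hat F\mathbf 1\|_1\le C .$$
Stable Toeplitz families are filters. So are sums, products and transposes of filters, and their DC gains combine accordingly. We have
$$(F\phi-\hat F\phi)(t)=\sum_sF(t,s)(\phi(s)-\phi(t))+(F\mathbf 1-\hat F\mathbf 1)(t)\phi(t).$$
Since $\sum_t|\phi(t+j)-\phi(t)|\le|j|V(\phi)$, every filter satisfies
$$\|F-\hat FI\|_{V\to1}\le C,\qquad \|[\chi,F]\|_1\le C\|\nabla\chi\|_\infty , \tag{3}$$
where the second bound follows directly from the decay of the entries.

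With $F=W-\alpha\tilde H$ and $B=\alpha M^T$, the policy reads
$$u_{k+1}=\pi\big(Fu_k+B(r-w-d_k)\big),\qquad \pi(v)=\operatorname*{argmin}_{u\in\mathcal X}\ \tfrac12u^TWu-v^Tu .$$
Using $Zu$ as the variable replaces $W,F,B$ by $Z^{-T}WZ^{-1}$, $Z^{-T}FZ^{-1}$, $Z^{-T}B$, and changes peak norms by bounded factors. We may also divide these three matrices by a common positive number. We therefore assume that $Z=I$ and that $W,F,B$ are filters with
$$\hat W=1,\quad \hat F=a,\quad \hat B\ne0,\quad W\succeq cI,\quad \|W^{-1}F\|_W\le\eta,$$
and with $B$ invertible. Dividing $|\mathbf 1^TF\mathbf 1|\le\eta\mathbf 1^TW\mathbf 1$ by $n$ and letting $n\to\infty$ shows that $|a|\le\eta$.

For a set $J\subseteq\{p+1,\dots,n\}$ of inactive limits, let
$$\mathcal S_J=\{u\mid\nabla^pu(t)=0\text{ for all }t>p,\ t\notin J\}.$$
Define $K_J$ by requiring that $K_JW$ be the $W$-orthogonal projector onto $\mathcal S_J$. It is symmetric, and $0\preceq K_J\preceq W^{-1}$. Set $U_J=(K_JF)^T$, and abbreviate a subscript $J_j$ to $j$. Since $\|K_JF\|_W\le\eta$,
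$$\|U_m\cdots U_1\|_2\le C\eta^m. \tag{4}$$

The first lemma reduces the problem to a switched linear system.

**Lemma 1.** For all $v,v'$ there is $K\in\mathrm{co}\{K_J\}$ with $\pi(v)-\pi(v')=K(v-v')$. Moreover, for all $J_1,\dots,J_m$ and $\phi$,
$$\sum_{j=1}^m\|B^TK_jU_{j-1}\cdots U_1\phi\|_1\le\Gamma_n\|\phi\|_1. \tag{5}$$

*Proof.* Let $\mathcal F$ be a face of $\mathcal X$ with direction space $\mathcal S_J$ and normal cone $\mathcal N$. By the optimality conditions, $\pi$ is affine with linear part $K_J$ on $W\mathcal F+\mathcal N$. These polyhedra cover $\mathbb R^n$, so subdividing the segment from $v$ to $v'$ proves the first claim.

Each polyhedron has an interior, because $\mathcal N$ spans $\mathcal S_J^\perp$ and $W\mathcal S_J\oplus\mathcal S_J^\perp=\mathbb R^n$. Every $J$ occurs, because $\nabla^p$ is onto. As $B$ is invertible, we can choose $d_0,\dots,d_{m-1}$ so that the argument of $\pi$ at trial $m-j$ is interior to a polyhedron for $J_j$. Small perturbations $\delta_k$ of $d_k$ then change $\phi^Tu_m$ by
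$$-\sum_{j=1}^m\delta_{m-j}^TB^TK_jU_{j-1}\cdots U_1\phi .$$
Choosing the signs of their entries gives (5). ∎

Next we connect $\mathcal S_J$ with splines. Let $\beta$ be the cardinal B-spline of order $p$ supported on $[0,p]$, and put
$$\iota u=\sum_{t=1}^nu(t)\beta(\cdot-t)\quad\text{on }\Omega=[p,n+1].$$
On each unit interval between integers, the $p$ nonzero translates are nonnegative, sum to one, and form a basis of the polynomials of degree below $p$. Hence $\iota$ has a left inverse $\kappa$ whose $t$th component integrates against a uniformly bounded function on $[t',t'+1]$, where $t'=\max(t,p)$. Both maps are uniformly bounded between $\ell^1$ and $L^1(\Omega)$.

The derivative of order $p-1$ of $\iota u$ jumps by $\nabla^pu(t)$ at $t$. Thus $\iota\mathcal S_J$ is the spline space with knots $J$. Let $\mathcal P_J$ be its orthogonal projector.

The banded Gram matrix $W_0=\iota^*\iota$ is a filter with DC gain one. Define $K_J^0$ like $K_J$, with $W_0$ in place of $W$, and put $P_J^0=K_J^0W_0$. Then $\mathcal P_J=\iota K_J^0\iota^*$, so
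$$K_J^0=\kappa\mathcal P_J\kappa^*,\qquad \iota P_J^0=\mathcal P_J\iota. \tag{6}$$

Call a family of matrices $U$ *regular* if, for all $\chi$,
$$\|U\|_1\le C,\qquad\|U\|_{V\to V}\le C,\qquad\|[\chi,U]\|_{1\to V}\le C\|\nabla\chi\|_\infty .$$
Filters are regular by (3). Products of two regular families are regular, since $[\chi,UU']=[\chi,U]U'+U[\chi,U']$.

**Lemma 2.** The family $K_J^0$ is regular.

*Proof.* We drop the subscript $J$. Cut $\{1,\dots,n\}$ into consecutive blocks $T_i$ beginning at $1$ and at the elements of $J$. Let $n_{ij}$ count the samples in blocks $i$ through $j$ inclusive. If $t\in T_i$ then $[t',t'+1]\subseteq I_i$, and $|T_i|\le p|I_i|$. Thus (2) and (6) give
$$|K^0(t,s)|\le C\theta^{|i-j|}/n_{ij},\qquad t\in T_i,\ s\in T_j. \tag{7}$$
Summing over $t$ gives $\|K^0\|_1\le C$.

Every $u\in\mathcal S_J$ is a polynomial of degree below $p$ on each block, so
$$V(1_{T_i}u)\le C\max_{T_i}|u|. \tag{8}$$
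For $s\in T_j$, column $s$ of $[\chi,K^0]$ is $(\chi-\chi(s))K^0(\cdot,s)$. On $T_i$, the first factor has size and variation at most $n_{ij}\|\nabla\chi\|_\infty$. By (7) and (8), this block contributes at most $C\theta^{|i-j|}\|\nabla\chi\|_\infty$ to the variation of the column. Summing over $i$ proves the commutator bound.

Finally, let $\mathbf 1_s$ be the indicator of $\{t\ge s\}$, with $s\in T_j$. By (7),
$$|K^0\mathbf 1_s|\le C\theta^{j-i}\ \text{ on }T_i,\ i\le j,\qquad |K^0\mathbf 1_s-K^0\mathbf 1|\le C\theta^{i-j}\ \text{ on }T_i,\ i>j .$$
Since $\mathbf 1\in\mathcal S_J$, we have $K^0\mathbf 1=\mathbf 1+K^0(\mathbf 1-W_0\mathbf 1)$, which has bounded variation. With (8) this gives $V(K^0\mathbf 1_s)\le C$. Every $\phi$ is a combination of the $\mathbf 1_s$ whose coefficients have absolute sum at most $V(\phi)$. Hence $\|K^0\|_{V\to V}\le C$. ∎

We now pass from $W_0$ to the actual preconditioner. Their difference need not be small. It is enough that its DC gain vanishes.

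**Lemma 3.** The family $K_J$ is regular, and $\|K_J-P_J^0\|_{V\to1}\le C$.

*Proof.* Put $E=W-W_0$, so $\|E\|_{V\to1}\le C$ by (3). From $KWK^0=K^0$, $KW_0K^0=K$ and symmetry,
$$K^0-K=KEK^0=K^0EK .$$
Therefore $Y=I-EK$ is the inverse of $I+EK^0$, and $K=K^0Y$. Also $\|Y\|_2\le C$.

For any $\chi$,
$$[\chi,Y]=-Y\big([\chi,E]K^0+E[\chi,K^0]\big)Y. \tag{9}$$
Take $\chi(t)=t$. The middle factor is bounded on $\ell^1$ by (3) and Lemma 2. With $z=\|Y\|_1$, we get $\sum_t|t-s||Y(t,s)|\le C_1z^2$ for every $s$.

Split each column at distance $h$ from the diagonal, and apply Cauchy–Schwarz to the near part:
$$z\le C\sqrt{2h+1}+C_1z^2/h .$$
The choice $h=2C_1z$ yields $z\le C$.

It follows that $\|K\|_1\le C$ and $\|KE\|_{V\to1}\le C$. Hence
$$K-P^0=-KEK^0+K^0(I-W_0)$$
is bounded from $V$ to $\ell^1$. As $P^0$ is regular, $K$ is bounded on $V$. By (9),
$$[\chi,K]=(I-KE)[\chi,K^0]Y-K[\chi,E]K,$$
and both terms satisfy the required commutator bound. ∎

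Consequently $U_J$ is regular, and $U_J-aP_J^0=(F^T-aI)K_J+a(K_J-P_J^0)$ is bounded from $V$ to $\ell^1$. Replacing one factor at a time gives
$$\|(U_l\cdots U_1-a^lP_l^0\cdots P_1^0)\phi\|_1\le D^lV(\phi). \tag{10}$$

The next lemma is the central step. The part of an impulse response that stays near its source is controlled by the Euclidean contraction. The part that travels far is made of terms with small variation, and by (10) these feel only the DC gain.

**Lemma 4.** Let $N_m=\sup\|U_m\cdots U_1\|_1$, over all $n$ and $J_1,\dots,J_m$, with $N_0=1$. Then
$$\rho_*:=\lim_{m\to\infty} N_m^{1/m}\le\max\{\eta,|a|\Lambda_p\}.$$

*Proof.* The limit exists and is finite by submultiplicativity and regularity. Suppose that $\rho_*>\sigma>\max\{\eta,|a|\Lambda_p\}$. By (6) and (10), every product of $l$ factors satisfies
$$\|U_l\cdots U_1\psi\|_1\le C\sigma^l\|\psi\|_1+D^lV(\psi), \tag{11}$$
where we may take $D\ge\sigma$.

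Let $\phi_0$ be the $s$th unit vector and $\phi_j=U_j\phi_{j-1}$. Put
$$h=(D/\sigma)^l,\qquad\chi(t)=\min\{1,|t-s|/h\},\qquad\psi_j=[\chi,U_j]\phi_{j-1}.$$
Regularity and $|\chi|\le1$ give $\|\psi_j\|_1\le CN_{j-1}$ and $V(\psi_j)\le CN_{j-1}/h$. Since $\chi\phi_0=0$ and $\chi\phi_j=U_j\chi\phi_{j-1}+\psi_j$,
$$\phi_{m+l}=U_{m+l}\cdots U_{m+1}(1-\chi)\phi_m+\sum_{j=1}^mU_{m+l}\cdots U_{j+1}\psi_j .$$

The vector $(1-\chi)\phi_m$ has at most $2h+1$ nonzero entries. By (4), its $\ell^1$ norm is at most $C\sqrt h\,\eta^m$. In the $j$th summand, apply (11) to the first $l$ factors acting on $\psi_j$, and bound the remaining product by $N_{m-j}$. Taking suprema,
$$N_{m+l}\le CN_l(D/\sigma)^{l/2}\eta^m+C\sigma^l\sum_{j=1}^mN_{m-j}N_{j-1}.$$

Set $m=il$ for a fixed integer $i$, take $l$th roots and let $l\to\infty$. Since $N_j\le C_\epsilon(\rho_*+\epsilon)^j$ for every $\epsilon>0$, we obtain
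$$\rho_*^{i+1}\le\max\{\rho_*\sqrt{D/\sigma}\,\eta^i,\ \sigma\rho_*^i\}.$$
This is false for large $i$. ∎

We can now state the stability result.

**Theorem 1.** Let Assumptions 1–3 hold and suppose $|a|\Lambda_p<1$. For every $\rho$ with $\max\{\eta,|a|\Lambda_p\}<\rho<1$ there is $C$, independent of $n$, $r$, $w$ and the limits, such that any two runs of (1) satisfy
$$\|u_k-u_k'\|_\infty\le C\rho^k\|u_0-u_0'\|_\infty+C\sup_j\|d_j-d_j'\|_\infty. \tag{12}$$
In particular $\sup_n\Gamma_n<\infty$. Taking $u_k'=\bar u$ and $d_k'=0$ gives ISS about $\bar u$ in the peak norm, uniformly in $n$.

*Proof.* By Lemma 1, the difference $e_k=u_k-u_k'$ obeys
$$e_{k+1}=\bar K_k\big(Fe_k-B(d_k-d_k')\big),\qquad\bar K_k\in\mathrm{co}\{K_J\}.$$
A product of $m$ factors $\bar K_kF$ is a convex combination of transposes of the products in Lemma 4. Its $\ell^\infty$ norm is thus at most $N_m\le C\rho^m$. Also $\|\bar K_kB\|_\infty\le C$ by Lemma 3 and symmetry. Summing the geometric series proves (12). ∎

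Before proving the converse, we bound $\Lambda_p$ from below. Alternating between two sets of knots is enough.

**Lemma 5.** For every $\lambda_0\in(0,2p-1)$ there are $c>0$ and an integer $q_0\ge2$ such that, for every $m\ge1$, some projectors with knots in $q_0^{-m}\mathbb Z$ satisfy
$$\|\mathcal P_m\cdots\mathcal P_1\|_{L^\infty}\ge c\lambda_0^m .$$
Hence $\Lambda_p\ge2p-1$, $\Lambda_1=1$ and $\Lambda_2=3$.

*Proof.* The case $p=1$ holds because the projectors fix constants. For $p\ge2$, let $\tau(x)=(1-x)_+^{p-1}$. For an integer $q\ge2$ define
$$\Phi(x)=\sum_{i\in\mathbb Z}(-1)^i\big[\tau(q^{-2i}x)-\tau(q^{2-2i}x)\big],\qquad x>0 .$$
The brackets are nonnegative and sum to one. So $\Phi$ is a spline of order $p$ with knots $q^{2i}$, with $|\Phi|\le1$ and $\Phi(q^2x)=-\Phi(x)$.

As $q\to\infty$, we have $\Phi(x)\to2\tau(x)-1$ and $\Phi(x/q)\to1$ pointwise. By dominated convergence,
$$\lambda:=\frac{\int_0^1\Phi(x/q)\tau(x)\,dx}{\int_0^1\Phi(x)\tau(x)\,dx}\ \longrightarrow\ \frac{1/p}{2/(2p-1)-1/p}=2p-1 .$$
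Fix $q$ with $\lambda>\lambda_0$ and put $\Phi_j(x)=\Phi(q^jx)$. By scaling, $\Phi_{j-1}-\lambda\Phi_j$ is orthogonal to $\tau(\cdot/\xi)$ for every knot $\xi$ of $\Phi_j$.

Let $\mathcal P_j$ have the knots $q^{-i}$ with $1\le i\le2l$ and $i\equiv j\pmod 2$. Its range is spanned by the polynomials of degree below $p$ and the corresponding functions $\tau(\cdot/\xi)$. Two corrections account for the ends of this finite mesh:

- Let $f_1$ be a polynomial of degree below $p$ on $[1/2,1]$, and zero elsewhere, with the same first $p$ moments on $[0,1]$ as $\Phi_{j-1}-\lambda\Phi_j$. Then $\mathcal P_j(\Phi_{j-1}-\lambda\Phi_j-f_1)=0$.
- Let $\xi_0$ be the smallest knot. Extend the polynomial piece of $\Phi_j$ on $[q^{-2}\xi_0,\xi_0]$ down to zero. This produces $\Phi_j-f_2$ in the range of $\mathcal P_j$, with $f_2$ supported in $[0,\xi_0]$.

Both corrections are bounded independently of $j$ and $l$, and
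$$\mathcal P_j\Phi_{j-1}=\lambda\Phi_j+\mathcal P_jf_1+\lambda(\mathcal P_j-I)f_2. \tag{13}$$

To control them, use the norm $\|f\|_\omega=\sup\omega|f|$, where
$$\omega(x)=\theta^{\frac14\min\{|l+\log_qx|,\ l\}} .$$
For $x\in I_i$ and $y\in I_{i'}$ we have $\omega(x)/\omega(y)\le\theta^{-(|i-i'|+1)/2}$. Thus (2) gives $\|\mathcal P_j\|_\omega\le C$. Also $\|f_1\|_\omega+\|f_2\|_\omega\le C\theta^{l/4}$. Iterating (13),
$$\|\mathcal P_m\cdots\mathcal P_1\Phi_0-\lambda^m\Phi_m\|_\omega\le D^m\theta^{l/4}.$$

On $[q^{-l-1},q^{-l+1}]$ we have $\omega\ge\theta^{1/4}$ and $\sup|\Phi_m|=\sup|\Phi|>0$. Taking $l=i_0m$ with a sufficiently large fixed integer $i_0$ proves the bound, with $q_0=q^{2i_0}$. The exact values follow from $\bar\Lambda_1=1$ and $\bar\Lambda_2\le3$. ∎

Finally, we show that the condition in Theorem 1 is exact.

**Theorem 2.** Let Assumptions 1–3 hold. For any choice of the limits, $r$ and $w$,
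$$\sup_n\Gamma_n<\infty\iff|a|\Lambda_p<1 .$$
This always holds for $p=1$. For $p=2$ it holds exactly when $|a|<1/3$. If $|a|>1/(2p-1)$, there is $\gamma>0$ such that $\Gamma_n\ge n^\gamma$ for infinitely many $n$.

*Proof.* Sufficiency is Theorem 1. For necessity, take projectors $\mathcal P_1,\dots,\mathcal P_m$ with knots in $\mathbb Z/n'$. Set $n=n'+p-1$ and identify $[0,1]$ affinely with $\Omega$. Let $f$ be a function whose extension by zero has finite total variation $\operatorname{Var}f$, and sample it as $\phi(t)=f(t')$.

Because $\iota$ forms local convex combinations,
$$V(\phi)+\|\iota\phi-f\|_{L^1(\Omega)}\le C\operatorname{Var}f,\qquad \big|\|\iota\psi\|_{L^1(\Omega)}-\|\psi\|_1\big|\le CV(\psi)$$
for all $\psi$. As in (10),
$$\|B^TK_jU_{j-1}\cdots U_1-\hat Ba^{j-1}P_j^0\cdots P_1^0\|_{V\to1}\le D^j,$$
and regularity gives $V(P_j^0\cdots P_1^0\phi)\le D^jV(\phi)$. Insert these estimates and (6) into (5), and divide by $n'$. With norms now taken on $(0,1)$,
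$$|\hat B|\sum_{j=1}^m|a|^{j-1}\|\mathcal P_j\cdots\mathcal P_1f\|_{L^1}\le\Gamma_n\|f\|_{L^1}+(1+\Gamma_n)\frac{D^m\operatorname{Var}f}{n'}. \tag{14}$$

Suppose that $\Gamma_n$ is bounded. Let $n'\to\infty$ through multiples of a common denominator of the knots. By density, every $f\in L^1$ then satisfies
$$\|f\|_{L^1}\le\|f\|_*:=\sup_{\mathcal P_1,\mathcal P_2,\dots}\sum_{j\ge0}|a|^j\|\mathcal P_j\cdots\mathcal P_1f\|_{L^1}\le C_1\|f\|_{L^1}.$$
We conclude as in Datko's theorem [14]. For every $\mathcal P$,
$$|a|\|\mathcal Pf\|_*\le\|f\|_*-\|f\|_{L^1}\le(1-1/C_1)\|f\|_* ,$$
so $|a|\Lambda_p<1$. The cases $p=1,2$ follow from Lemma 5 and $|a|\le\eta<1$.

For the last claim, choose $\lambda_0<2p-1$ with $|a|\lambda_0>1$. Reversing the projectors of Lemma 5 and using duality, we find $f_0$ with $\|f_0\|_{L^1}=1$ and $\|\mathcal P_m\cdots\mathcal P_1f_0\|_{L^1}\ge c\lambda_0^m$. The spline $f=\mathcal P_1f_0$ has the same image and norm at most $\bar\Lambda_p$. Its pieces have length at least $q_0^{-m}$, so $\operatorname{Var}f\le Cq_0^m$. Taking $n'=(\lceil D\rceil q_0)^m$ in (14) gives $1+\Gamma_n\ge c(|a|\lambda_0)^m$, which grows as a positive power of $n$. ∎

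**Remark 1.** The lower bounds do not require large disturbances. Choose $r$ so that a limit is active at every $t>p$ at $\bar u$, with zero multipliers. Then, for every $J$, a polyhedron from the proof of Lemma 1 contains the fixed-point argument of $\pi$. The disturbances used there can therefore be taken arbitrarily small.

**Remark 2.** For $p\ge3$ we prove only $2p-1\le\Lambda_p\le\bar\Lambda_p$. The equality $\bar\Lambda_p=2p-1$, conjectured in [8] and not used here, implies that the threshold is $|a|<1/(2p-1)$.

## V. Examples

*Step-size selection.* Let $M$ be minimum phase, $Z=M$, $\nu=0$ and $G=gM$ with $g\in[1-\epsilon,1+\epsilon]$, $0<\epsilon<1$. The policy contracts when $0<\alpha g<2$. Under an acceleration limit, Theorem 2 shows that within this range the incremental peak gain is bounded exactly when
$$2/3<\alpha g<4/3 .$$
The rule $\alpha=\mu/L^2$ used in the simulations of [1] gives $\alpha=(1-\epsilon)/(1+\epsilon)^2$ here. For $\epsilon=0.15$ this is about $0.643$, so the gain is unbounded even when the plant equals the model. The longer step $\alpha=1$ works for the whole uncertainty interval whenever $\epsilon<1/3$.

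*Growing peaks without noise.* Theorem 2 compares two runs. The distance to the fixed point can also be magnified without bound. Take $p=2$, $M=Z=I$, $G=1.9I$, $\nu=0$, $\alpha=1$ and $d=0$, so that $\eta=0.9$.

Let $q$ be a large fixed integer, $n=q^{m+2}$, and $x_j=q^{m+1-j}$ for $0\le j\le m$. Let $v_j$ be $(1-t/x_j)_+$ minus its orthogonal projection onto affine sequences. That projection has size $O(x_j/n)$. Hence, uniformly in $m$ and for $i<j$,
$$\|v_j\|_\infty=1+O(1/q),\qquad v_j^Tv_j=x_j\big(\tfrac13+O(1/q)\big),\qquad v_i^Tv_j=x_j\big(\tfrac12+O(1/q)\big).$$
We construct a run with errors $e_j=(-1.05)^jv_j$.

Impose $|\nabla^2u|\le\bar z$ with $\bar z$ large. The sequence $\nabla^2v_j$ is nonzero only at $x_j+1$. So we can choose $\bar u$, with a limit active at every $t>2$, such that all $\bar u+e_j$ are feasible. The tangent cone at $\bar u$ is generated by the affine sequences and a basis of their orthogonal complement that includes the vectors $(-1)^iv_i$.

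Put $s_{ij}=(-1)^iv_i^T(-0.9e_{j-1}-e_j)$ for $1\le i,j\le m$. The estimates above give:

- $s_{ii}=1.05^{i-1}x_i(0.1+O(1/q))$;
- $|s_{ij}|=1.05^{j-1}x_i(0.075+O(1/q))$ for $i>j$;
- $s_{ij}<0$ for $i=j-1$;
- $|s_{ij}|\le1.05^{j-1}x_{j-1}=O(s_{ii}/q)$ for $i<j-1$.

Thus $s_{ii}>0$ and $s_{ij}\le s_{ii}$ when $q$ is large. Choose $\zeta$ orthogonal to the affine sequences, with $(-1)^iv_i^T\zeta=s_{ii}$ for $1\le i\le m$, and with sufficiently large positive inner products against the other basis vectors. Set $r-w=1.9\bar u-\zeta$, which makes $\bar u$ the fixed point.

The vector $-0.9e_{j-1}-\zeta-e_j$ is polar to the tangent cone and orthogonal to $e_j$. Hence the policy sends $\bar u+e_{j-1}$ to $\bar u+e_j$. The peak error grows like $1.05^j$ for $\log_qn-2$ trials, although the Euclidean error decreases in every trial.

*Two kinds of limits.* Assumption 2 cannot simply be dropped. Let $G=M$, where $z=Mu$ is given by $z(t)=z(t-1)/2+u(t)$ and $z(0)=0$. Take $\nu=0$ and $\alpha=1$, so $a=\eta=0$. Impose both $|u(t)|\le1$ and, for $t\ge2$, $|\nabla z(t)|\le1$. Then $z_{k+1}$ is the Euclidean projection of $r-w-d_k$ onto $M\mathcal X$.

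Let $n=4^l$ with $l\ge2$. Set $u(1)=1/2$ and $u(2)=\dots=u(l)=1$, and continue with $\nabla z=-1,-1,1,-1,1,\dots$. This point is feasible. Its active limits are exactly the input limits for $2\le t\le l$ and the speed limits for $t>l$. Its face therefore has the single direction $v(t)=2^{\max(l-t,0)}$.

As in Lemma 1, the projection has Jacobian $vv^T/\|v\|_2^2$ on an open set. The $\ell^\infty$ norm of this matrix is
$$\frac{\|v\|_\infty\|v\|_1}{\|v\|_2^2}\ge\frac{2^{l-1}n}{4n/3}=\frac38\sqrt n .$$
Since $\|M\|_\infty\le2$, we get $\Gamma_n\ge3\sqrt n/16$, even with a perfect model.

## VI. Conclusions

For stable scalar processes with limits on one derivative, we determined when a uniformly contracting OB-ILC policy has an incremental peak gain bounded independently of the trial length. Beyond contraction, only the zero-frequency factor $a$ matters. Velocity limits add no condition, whereas acceleration limits require $|a|<1/3$. We have not determined the exact condition for uniform peak ISS about the fixed point alone. Coupled axes and general combinations of limits also remain to be studied.
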